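# Slater points and the closed cone constraint qualification for box constraints in $L^p$, $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the bounded linear operators $T$ on $L^p$, $1<p<\infty$, for which the system $Tx=z$, $a\le x\le b$ satisfies the closed cone constraint qualification $(CCCQ)$ whenever it has a solution with $a<x<b$ almost everywhere. This happens exactly when $T$ has closed range and the equation splits into two parts. One consists of pointwise finite systems of bounded size and bounded circuit imbalance. The other satisfies a generalized interior-point condition. For every other operator, the Lagrange dual has no solution for generic two-sided bounds and linear objectives. If the equation prescribes the Fourier coefficients on a symmetric set of integers, the criterion says that this set is the union of a periodic set and a $\Lambda(q)$-set, where $1/p+1/q=1$.

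**Key Words.** constraint qualifications, strong duality, pointwise bounds, quasi-relative interior, circuit imbalance, $\Lambda(q)$-sets

**AMS subject classification.** 46N10, 90C46, 90C48, 46E30, 43A46

## 1 Introduction

Jeyakumar, Dinh and Lee introduced the closed cone constraint qualification $(CCCQ)$ and proved that it follows from the generalized interior-point conditions (cf. [12]). Boţ and Wanka showed that $(CCCQ)$ is equivalent to strong Lagrange duality for all continuous linear objectives, which explains this implication (cf. [6]). It is known that the implication is strict. One would like to know for which constraints the weaker condition gives more, and what it gives.

This question matters particularly for constraints
$$Tx=z,\qquad a\le x\le b \tag{1}$$
in $L^p$, where order intervals have empty interior unless the space is finite dimensional. The natural substitute for an interior point is a *Slater point*, that is, a solution of (1) with $a<x<b$ almost everywhere. For finitely many equations a Slater point suffices for strong duality, by the quasi-relative interior theory of Borwein and Lewis (cf. [4]; see also [18]). For infinitely many equations multipliers may fail to exist (cf. [3]), and the duality theorems based on the quasi-relative interior need additional hypotheses (cf. [5]). To our knowledge, the operators for which a Slater point is always sufficient have not been determined.

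We determine them for $1<p<\infty$ and every $\sigma$-finite measure. We call a subspace *regular local* if it is described by a measurable family of finite linear systems of bounded size and bounded circuit imbalance. By Theorem 4.2, a Slater point always implies $(CCCQ)$ if and only if $T$ has closed range and $\ker T$ lies in a regular local subspace relative to which the interior-point condition of Jeyakumar and Wolkowicz holds. This is a converse to the implication discussed in [6] and [12]: for such an operator, $(CCCQ)$ is always explained by finite linear programming together with an interior-point condition. The same conclusion holds if multipliers are only assumed to exist for a nonmeager set of two-sided bounds and linear objectives. No bound on the multipliers is assumed.

In $\ell^p$ the admissible operators have closed range and describe regular block-diagonal systems with finitely many linking equations. In atomless spaces there may be infinitely many linking equations, and lacunarity decides whether they are allowed. In particular, the answer can depend on $p$.

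Several ingredients have predecessors. Circuit imbalances and their relation to Hoffman's error bound [11] are surveyed in [9]. In $\ell^2$, the lifting inequality of Section 3 is closely related to Riesz frames and to the compatibility of a subspace with diagonal operators (cf. [1], [8]). Lemma 3.2 is a measurable analogue of the fact that a connected matroid with small circuits and small cocircuits is small (cf. [15]). Lemma 3.1 uses the extreme point argument of Lindenstrauss [16]. Subspaces on which the $L^q$ and $L^1$ norms are equivalent go back to Rudin [17] and to Kadec and Pełczyński [14].

Section 2 contains the notation and the duality theory of regular local subspaces. In Section 3 we derive this structure from a lifting inequality. Section 4 contains the characterization, and Section 5 its consequences and examples. We end with some conclusions.

## 2 Notation and preliminary results

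Let $(\Omega,\Sigma,\mu)$ be a probability space, $1<p<\infty$, $1/p+1/q=1$, $X=L^p(\mu)$ and $X^*=L^q(\mu)$. The $\sigma$-finite case reduces to this one by a change of density, which is a lattice isometry. All sets are measurable, and sets and functions are identified when they agree almost everywhere. We write $\|\cdot\|$ for the norm of $X$ or $X^*$, $\operatorname{dist}$ for the corresponding distance, and $\|\cdot\|_1$ for the norm of $L^1(\mu)$.

For a closed subspace $V$ of $X$ or $X^*$ and a set $J$, put
$$V_J=\{v\in V: v=0\text{ outside }J\}.$$
A set $S$ *separates* $V$ if $1_SV\subseteq V$. It then also separates $V^\perp$ and every $V_J$. The separators of $V$ form a $\sigma$-algebra. The smallest separator containing $G$ is the *hull* $[G]$, and $[G\cap S]=[G]\cap S$ for every separator $S$.

Let $Z$ be a Banach space and $T:X\to Z$ a bounded linear operator. A *box* is a set $C=[a,b]=\{x\in X:a\le x\le b\}$, where $a,b$ are measurable and may take infinite values. For a closed convex set $C$ and $z\in T(C)$ we consider
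$$(P)\quad \inf\{f(x):x\in C,\ Tx=z\},\qquad\qquad (D_L)\quad\sup_{\lambda\in Z^*}\inf_{x\in C}\{f(x)+\langle\lambda,Tx-z\rangle\}.$$
This is the problem of [6] with the ordering cone $\{0\}$. The two qualifications take the form

$(CCCQ)$: $\{(T^*\lambda,\langle\lambda,z\rangle):\lambda\in Z^*\}+epi(\delta_C^*)$ is weak* closed;

$(JWCQ)$: $z\in sqri(T(C))$, that is, $cone(T(C)-z)$ is a closed subspace (cf. [13]).

**Theorem 2.1** (cf. Theorem 3.2, Remark 2 and Theorem 4.3 in [6])

(a) *$(CCCQ)$ holds if and only if, for every $f\in X^*$ for which $(P)$ has a finite value, $(D_L)$ has the same value and an optimal solution.*

(b) *$(JWCQ)$ implies $(CCCQ)$.*

(c) *$(CCCQ)$ implies strong Lagrange and Fenchel-Lagrange duality for every continuous convex $f:X\to\mathbb R$.*

A nonzero vector of a subspace $M\subseteq\mathbb R^n$ is *elementary* if its support is minimal. The *circuit imbalance* $\kappa(M)$ is the largest ratio of the absolute values of two nonzero entries of an elementary vector, with $\kappa(\{0\})=1$. We use two known facts (cf. Lemma 2.1 and Proposition 3.14 in [9]). Every $\xi\in M$ is a finite sum of elementary vectors whose nonzero entries have the signs of the corresponding entries of $\xi$. Moreover, $\kappa(M^\perp)=\kappa(M)$.

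Given a $\sigma$-finite measure space $(\Theta,\nu)$ and a measurable function $n:\Theta\to\{1,\dots,N\}$, let $L^p(\nu;n)$ be the space of measurable fields $\xi(\theta)\in\mathbb R^{n(\theta)}$ with norm $(\int\sum_i|\xi_i|^p\,d\nu)^{1/p}$.

**Definition 2.1** *A closed subspace $L\subseteq X$ is regular local, with constants $N$ and $\kappa$, if there are a lattice isometry $U$ of $X$ onto some $L^p(\nu;n)$ with $n\le N$, and a measurable family of subspaces $L(\theta)\subseteq\mathbb R^{n(\theta)}$ with $\kappa(L(\theta))\le\kappa$, such that*
$$U(L)=\{\xi:\xi(\theta)\in L(\theta)\text{ a.e.}\}.$$

The same definition applies in $X^*$. Passing to $(U^*)^{-1}$ and $L(\theta)^\perp$ shows that $L$ is regular local if and only if $L^\perp$ is. A countable direct sum, over disjoint sets, of regular local subspaces with common constants is regular local.

**Lemma 2.2** *Let $L\subseteq X$ be regular local.*

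(a) *For every measurable $w$ with $0<w\le1$ there are separators $S_k$ of $L$ such that $\mu(S_k)\to1$ and $w\ge1/k$ on $S_k$. In particular, $L\cap L^\infty$ is dense in $L$.*

(b) *Let $C$ be a box containing $0$, let $c\in X^*$, and suppose that $v=\inf_{x\in C\cap L}\langle c,x\rangle$ is finite. Then $v=\inf_{x\in C}\langle c+h,x\rangle$ for some $h\in L^\perp$.*

**Proof.** (a) All coordinates of $Uw$ are positive almost everywhere. Hence the sets $\Theta_k=\{\theta:k\,Uw(\theta)\ge U1(\theta)\}$ increase to $\Theta$. Multiplication by $1_{\Theta_k}$ is a band projection, so it corresponds under $U$ to multiplication by some $1_{S_k}$. These sets have the required properties. To approximate $x\in L$ by bounded elements of $L$, take $w=(1+|x|)^{-1}$.

(b) Let $x\in L$ and let $x'$ be its pointwise truncation to $C$. Then $x'$ lies between $0$ and $x$, and $\|x-x'\|=\operatorname{dist}(x,C)$. Fix $\theta$ and put $\xi=Ux(\theta)$, $\xi'=Ux'(\theta)$ and $e_i=|\xi_i-\xi_i'|$. Write $\xi=\sum_kg^k$ as a sign-consistent sum of elementary vectors of $L(\theta)$, and set
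$$\tau_k=\max\{e_i/|\xi_i|:g_i^k\ne0\},\qquad \eta=\sum_k(1-\tau_k)g^k .$$
Then $\eta\in L(\theta)$, and each $\eta_i$ lies between $0$ and $\xi_i'$. If the maximum defining $\tau_k$ is attained at $i(k)$, then
$$\sum_i|\xi_i-\eta_i|\le N\kappa\sum_k\frac{|g^k_{i(k)}|}{|\xi_{i(k)}|}\,e_{i(k)}\le N\kappa\sum_ie_i .$$
Among the points of $L(\theta)$ lying between $0$ and $\xi'$, the one nearest to $\xi$ depends measurably on $\theta$. Integration therefore gives
$$\operatorname{dist}(x,C\cap L)\le N^2\kappa\operatorname{dist}(x,C)\qquad(x\in L).$$
Consequently the continuous convex function $f=\langle c,\cdot\rangle+N^2\kappa\|c\|\operatorname{dist}(\cdot,C)$ is at least $v$ on $L$. By the Hahn-Banach theorem there is $h\in L^\perp$ with $f+\langle h,\cdot\rangle\ge v$ on $X$. Restricting to $C$ gives $\inf_C\langle c+h,\cdot\rangle\ge v$. The opposite inequality is clear. □

## 3 Subspaces with a lifting property

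In this section $Y=L^q(\mu)$, and we only use $\mu(\Omega)\le1$. A closed subspace $V\subseteq Y$ has the *lifting property* with constant $K\ge1$ if
$$\operatorname{dist}(v,V_J)\le K\|1_{\Omega\setminus J}v\|\qquad\text{for all }v\in V,\ J\in\Sigma. \tag{2}$$
Every $V_G$ inherits this property. We call $J$ *independent* if $V_J=\{0\}$. In that case (2) becomes
$$\|v\|\le K\|1_{\Omega\setminus J}v\|\qquad(v\in V). \tag{3}$$

**Lemma 3.1** *Let $V$ have the lifting property and let $G\in\Sigma$. Every independent subset of $G$ is contained in a maximal independent subset $B$ of $G$. For every such $B$,*
$$\{1_{G\setminus B}v:v\in V_G\}=Y_{G\setminus B}.$$

**Proof.** By (3), the union of an increasing sequence of independent sets is independent. Maximal ones therefore exist by exhaustion.

Put $R=G\setminus B$ and $V'=1_RV_G$. By (3), $V'$ is closed. Applying (2) to the sets $(J\cap R)\cup B$ shows that $V'$ has the lifting property. By the maximality of $B$, we have $V'_E\ne\{0\}$ for every nonnull $E\subseteq R$.

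We first show that bounded functions are dense in any subspace $M$ with the lifting property. Let $x\in L^p$ annihilate $M\cap L^\infty$. Since $M\cap L^\infty$ is the annihilator of $M^\perp$ in $L^\infty$, the function $x$ is an $L^1$-limit of elements of $M^\perp$. By Egorov's theorem, a subsequence converges uniformly on each of certain sets $J_k$ with $\mu(\Omega\setminus J_k)\to0$. Hence $x$ annihilates every $M_{J_k}$. Their union is dense in $M$ by (2), so $x\in M^\perp$. In particular, each $V'_E$ with $E\subseteq R$ nonnull contains a nonzero bounded function.

Now let $E_0\subseteq R$. The set
$$\{u:0\le u\le1_{E_0},\ 2u-1_{E_0}\in V'\}$$
is nonempty, convex and weakly compact, so it has an extreme point $u$. If $\delta\le u\le1-\delta$ on a nonnull set $E$ for some $\delta>0$, we could perturb $u$ in both directions by a small bounded element of $V'_E$. Thus $u=1_{E_1}$ for some $E_1\subseteq E_0$. Replacing $E_1$ by $E_0\setminus E_1$ if necessary, we have $\mu(E_1)\le\mu(E_0)/2$.

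Iteration gives sets $E_k$ with $\mu(E_k)\le2^{-k}$ and $1_{E_0}-2^k1_{E_k}\in V'$. By the lifting property with $J=E_k$, there are $v_k\in V'$ with $\|v_k\|\le K$ and $v_k=1_{E_0}$ outside $E_k$. Since $q>1$, they converge weakly to $1_{E_0}$. So $V'$ contains the indicator of every subset of $R$, and $V'=Y_R$. □

The *multiplicity* of a finite family of sets $G_i$ is the essential supremum of $\sum_i1_{G_i}$.

**Lemma 3.2** *There is an integer $N=N(K,q)$ with the following property. If $V$ has the lifting property with constant $K$, then the hulls of any finite family of disjoint sets have multiplicity at most $N$.*

**Proof.** Fix a maximal independent set $B\subseteq\Omega$ and put $R=\Omega\setminus B$. By Lemma 3.1 and (3),
$$V=\{y+Hy:y\in Y_R\}$$
for an operator $H:Y_R\to Y_B$ with $\|H\|\le K$. For $E\subseteq R$ and $F\subseteq B$, let $H_{FE}:Y_E\to Y_F$ be given by $H_{FE}y=1_FHy$. This operator is injective exactly when $E\cup(B\setminus F)$ is independent. In that case (3) gives
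$$\|y\|\le K\|H_{FE}y\|\qquad(y\in Y_E). \tag{4}$$

*Step 1: if $H_{FE}\ne0$, then $H_{F'E'}$ is bijective for some nonnull $E'\subseteq E$ and $F'\subseteq F$.* In particular, $H_{FE'}$ is injective.

Extend $B\setminus F$ to a maximal independent subset $E'\cup(B\setminus F)$ of $E\cup(B\setminus F)$. If $E'$ were null, Lemma 3.1 would give $H_{FE}=0$. Next extend $E'\cup(B\setminus F)$ to a maximal independent subset $E'\cup(B\setminus F')$ of $E'\cup B$. Then $H_{F'E'}$ is injective, and it is onto by Lemma 3.1.

*Step 2: a bound on degrees.* For $E\subseteq R$, let $\Gamma(E)$ be the smallest $F\subseteq B$ with $H_{B\setminus F,E}=0$. For $F\subseteq B$, let $\Gamma(F)$ be the smallest $E\subseteq R$ with $H_{F,R\setminus E}=0$. In general put $\Gamma(G)=\Gamma(G\cap R)\cup\Gamma(G\cap B)$. The map $\Gamma$ preserves finite unions, and
$$H_{FE}\neq0\iff\mu(F\cap\Gamma(E))>0\iff\mu(E\cap\Gamma(F))>0 .$$

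Suppose that $F_1,\dots,F_n\subseteq B$ are disjoint and that $E=\bigcap_i\Gamma(F_i)$ is nonnull. Applying Step 1 successively, we shrink $E$ to a nonnull set for which all $H_{F_iE}$ are injective. By (4), $nK^{-q}\|y\|^q\le\|Hy\|^q\le K^q\|y\|^q$ for $y\in Y_E$. Hence $n\le K^{2q}$.

Suppose that $E_1,\dots,E_n\subseteq R$ are disjoint and that $F=\bigcap_i\Gamma(E_i)$ is nonnull. By Step 1 and (4), we can shrink $F$ to a nonnull set such that every $f\in Y_F$ can be written, for each $i$, as $H_{FE_i}y_i$ with $\|y_i\|\le K\|f\|$. Then
$$n\|f\|\le K\Big\|\sum_iy_i\Big\|\le K^2n^{1/q}\|f\|,$$
so $n\le K^{2p}$.

Thus $\Gamma$ maps disjoint families to families of multiplicity at most $D=K^{2\max(p,q)}$. An arbitrary finite family can be decomposed into the atoms of the algebra it generates. It follows that the map $\Delta(G)=G\cup\Gamma(G)$ increases multiplicities by a factor of at most $D+1$.

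*Step 3: a bound on distances.* Let $G\subseteq R$ or $G\subseteq B$, and consider the layers $G^0=G$ and $G^k=\Delta^k(G)\setminus\Delta^{k-1}(G)$. They lie alternately in $R$ and $B$, and $G^k\subseteq\Gamma(G^{k-1})$. Also $\Gamma(G^j)\cap G^k$ is null if $|j-k|>1$.

Suppose that $G^{2n}$ is nonnull. Then there are consecutive nonnull layers $E_1,F_1,\dots,F_{n-1},E_n$, with $E_i\subseteq R$ and $F_i\subseteq B$, such that
$$F_i\subseteq\Gamma(E_i),\qquad E_{i+1}\subseteq\Gamma(F_i),\qquad H_{F_iE_j}=0\ \text{ for }j\notin\{i,i+1\}.$$
For $i=n-1,\dots,1$, in this order, apply Step 1 twice. First shrink $F_i$ and $E_{i+1}$ so that $H_{F_iE_{i+1}}$ is bijective. Then shrink $E_i$ so that $H_{F_iE_i}$ is injective. Later choices preserve these properties.

Put $E=\bigcup E_i$ and $F=\bigcup F_i$. A function $y=\sum y_i$, with $y_i\in Y_{E_i}$, belongs to $\ker H_{FE}$ exactly when
$$H_{F_iE_i}y_i+H_{F_iE_{i+1}}y_{i+1}=0\qquad(1\le i<n).$$
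Every $y_1$ extends to a solution, and a solution with one zero component is zero. Therefore each set $(E\setminus E_i)\cup(B\setminus F)$ is independent. Take a nonzero solution $y$ and apply (3) to $y+Hy$. We obtain $\|y\|\le K\|y_i\|$ for all $i$, and hence $n\le K^q$.

Let $\ell=2\lfloor K^q\rfloor+2$. We have shown that $S=\Delta^\ell(G)$ satisfies $\Gamma(S)\subseteq S$. By splitting $G$ into $G\cap R$ and $G\cap B$, this holds for every set $G$. The inclusion gives $H(1_Sy)=1_SHy$, so $S$ separates $V$. Hence $[G]\subseteq\Delta^\ell(G)$, and we may take $N=\lfloor(D+1)^\ell\rfloor$. □

**Proposition 3.3** *A subspace $V$ with the lifting property with constant $K$ is regular local, with constants $N(K,q)$ and $K$.*

**Proof.** Let $\mathcal S$ be the $\sigma$-algebra of separators of $V$. Call $G$ a *transversal* if $[G']\cap G=G'$ for all $G'\subseteq G$.

Every nonnull set $G$ contains a nonnull transversal. Indeed, by Lemma 3.2 we can choose the largest possible number of disjoint sets $G_1,\dots,G_n\subseteq G$ for which $S=\bigcap[G_i]$ is nonnull. The set $G_1\cap S$ has hull $S$. If it were not a transversal, it would split into two sets whose hulls overlap inside $S$, contrary to the maximality of $n$.

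A countable union of transversals with disjoint hulls is a transversal. By exhaustion, every set thus contains a transversal with the same hull. Choose successively such a transversal $\Omega_i$ in $\Omega\setminus\bigcup_{j<i}\Omega_j$. The hulls $[\Omega_i]$ decrease, so Lemma 3.2 shows that $\Omega_1,\dots,\Omega_N$ partition $\Omega$.

Put $m_i=\mathbb E(1_{\Omega_i}\mid\mathcal S)$, so that $\{m_i>0\}=[\Omega_i]$. Let $n(\omega)$ be the number of indices $i$ with $\omega\in[\Omega_i]$. Since $\Omega_i$ is a transversal, each $y\in Y$ agrees on $\Omega_i$ with a unique $\mathcal S$-measurable function $\xi_i$ vanishing outside $[\Omega_i]$. The formula $Uy=(m_i^{1/q}\xi_i)_i$ defines a lattice isometry of $Y$ onto $L^q(\mu|_{\mathcal S};n)$. It commutes with multiplication by indicators of sets in $\mathcal S$.

Hence $U(V)$ is a closed decomposable subspace. By the representation of closed decomposable sets (cf. Theorem 3.1 in [10]), it consists of the $L^q$-selections of a measurable family of subspaces $V(\omega)$.

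For $I\subseteq\{1,\dots,N\}$, apply (2) with $J=\bigcup_{i\in I}\Omega_i$ to the functions $1_Sv$, $S\in\mathcal S$. Let $v$ run through a countable set whose images under $U$ are pointwise dense in $V(\omega)$. This shows that, for almost every $\omega$, the space $V(\omega)$ satisfies (2) for the counting measure. If $g\in V(\omega)$ is elementary and $g_i\ne0$, take $I=\operatorname{supp}(g)\setminus\{i\}$. We obtain $\|g\|_q\le K|g_i|$, so $\kappa(V(\omega))\le K$. □

The duality argument in Section 4 will provide (2) only for small sets $J$. The next theorem deals with this situation.

**Theorem 3.4** *Let $W\subseteq Y$ be a closed subspace, $K\ge1$ and $0<\varepsilon\le1$. Suppose that*
$$\operatorname{dist}(h,W_E)\le K\|1_{\Omega\setminus E}h\|\qquad\text{whenever }h\in W,\ \mu(E)<\varepsilon. \tag{5}$$
*Put $N=N(K,q)$ and $\varepsilon_1=\varepsilon/(2N)$. Let $\Omega'$ be the complement of the union of the atoms of measure at least $\varepsilon_1$, and let*
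$$\mathcal E=\{E\subseteq\Omega':\mu(E)<\varepsilon/2\},\qquad W_0=\overline{\operatorname{span}}\bigcup_{E\in\mathcal E}W_E .$$
*Then $W_0$ is regular local, and*
$$\operatorname{dist}(h,W_0)\le(K/\varepsilon_1)\|h\|_1\qquad(h\in W). \tag{6}$$

**Proof.** By (5), every $W_E$ with $\mu(E)<\varepsilon$ has the lifting property with constant $K$. Call a set *good* if it separates $W_E$ for all $E\in\mathcal E$. Good sets form a $\sigma$-algebra containing $\Omega'$. We claim that every nonnull good set $\Omega''\subseteq\Omega'$ contains a nonnull good set belonging to $\mathcal E$.

Consider configurations consisting of a set $E\subseteq\Omega''$ with $\mu(E)<\varepsilon$ and disjoint nonnull sets $G_1,\dots,G_n\subseteq E$ that have the same hull with respect to $W_E$. Such configurations exist for $n=1$, and $n\le N$ by Lemma 3.2. Let $n$ be maximal.

In every configuration with this $n$, the common hull $S$ equals $\bigcup G_i$. Indeed, $S\subseteq E$. If $G_{n+1}=S\setminus\bigcup G_i$ were nonnull, the sets $G_i\cap[G_{n+1}]$, $i\le n+1$, would form a larger configuration.

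We may replace one $G_i$ by a nonnull subset of measure less than $\varepsilon_1$ and intersect the others with its hull. Doing this for each $i$, we obtain a configuration with $S=\bigcup G_i\in\mathcal E$. Since $W_S=1_SW_E$, every separator of $W_S$ containing some $G_i$ contains $S$.

Now let $E'\in\mathcal E$ and put $E''=(E'\cap\Omega'')\cup S$, so that $\mu(E'')<\varepsilon$. Every separator of $W_{E''}$ separates $W_S$. Therefore all $G_i$ have the same hull with respect to $W_{E''}$. By the maximality of $n$ this hull is $S$, so $S$ separates $W_{E''}$. If $h\in W_{E'}$, then $1_{\Omega''}h\in W_{E''}$ because $\Omega''$ is good, and hence $1_Sh\in W_{E'}$. This proves the claim.

By exhaustion, $\Omega'$ has a countable partition into good sets $S_j\in\mathcal E$. Then $W_0$ is the closed direct sum of the spaces $W_{S_j}$. By Proposition 3.3 it is regular local.

Finally, for $0\ne h\in W$ put $E=\{|h|>\|h\|_1/\varepsilon_1\}$. Then $\mu(E)<\varepsilon_1$, so $E\in\mathcal E$. Inequality (5) for this set gives (6). □

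## 4 A characterization of the operators for which a Slater point suffices

By translating a feasible point to the origin, we may assume that $z=0$ and $0\in C$. Consider the complete metric space of data
$$\mathcal D=\{(a,b,c)\in X\times X\times X^*:a\le0\le b\}.$$
With
$$\varphi_{a,b}(r)=\min_{x\in[a,b]}\langle r,x\rangle=\int(ar^+-br^-)\,d\mu,$$
the corresponding primal and dual problems are
$$\min\{\langle c,x\rangle:x\in[a,b],\ Tx=0\},\qquad\sup_{\lambda\in Z^*}\varphi_{a,b}(c+T^*\lambda). \tag{7}$$
The box is weakly compact. Thus the primal minimum is attained, and the two values agree by the minimax theorem. Let $\mathcal G\subseteq\mathcal D$ be the set of data for which the dual problem has an optimal solution.

**Lemma 4.1** *If $\mathcal G$ is not meager in $\mathcal D$, then there are $\varepsilon,K>0$ such that*
$$\operatorname{dist}(u,X_J\cap\ker T)\le K\|Tu\|\qquad\text{whenever }u\in X_J,\ \mu(\Omega\setminus J)<\varepsilon. \tag{8}$$

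**Proof.** For $M\in\mathbb N$, let $\mathcal G_M$ be the set of data admitting a dual solution of norm at most $M$. We show that $\mathcal G_M$ is closed.

Let $(a_k,b_k,c_k)\in\mathcal G_M$ converge to $(a,b,c)$, with primal solutions $x_k$ and dual solutions $\lambda_k$, $\|\lambda_k\|\le M$. Along a subsequence, $x_k$ converges weakly to a point $x$ that is feasible for the limit problem, and $T^*\lambda_k$ converges weakly to some $T^*\lambda$ with $\|\lambda\|\le M$. The functions $\varphi_{a_k,b_k}$ converge to $\varphi_{a,b}$ uniformly on bounded sets, and $\varphi_{a,b}$ is weakly upper semicontinuous. Hence
$$\langle c,x\rangle=\lim_k\varphi_{a_k,b_k}(c_k+T^*\lambda_k)\le\varphi_{a,b}(c+T^*\lambda).$$
By weak duality, $\lambda$ is optimal.

Since $\mathcal G=\bigcup_M\mathcal G_M$, some $\mathcal G_M$ has an interior point $(a_0,b_0,c_0)$. Choose $\rho>0$ such that $\mathcal G_M$ contains all data within distance $3\rho$ of this point in each component. Choose $\varepsilon>0$ such that $\|1_Ea_0\|,\|1_Eb_0\|\le\rho$ whenever $\mu(E)<\varepsilon$. Fix $J$ with $\mu(\Omega\setminus J)<\varepsilon$, and put
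$$a=1_J(a_0-\rho),\qquad b=1_J(b_0+\rho),\qquad\varphi=\varphi_{a,b}.$$

Let $\|c-c_0\|\le\rho$, and let $\bar\lambda$ be *any* dual solution for $(a,b,c)$. For $u\in X_J$ with $|u|\le\rho$, the data $(a+u,b+u,c)$ belong to $\mathcal G_M$. Let $\lambda_u$ be a dual solution for them with $\|\lambda_u\|\le M$. Since $\varphi_{a+u,b+u}=\varphi+\langle\cdot,u\rangle$, optimality gives
$$\varphi(c+T^*\bar\lambda)+\langle\bar\lambda,Tu\rangle\le\varphi(c+T^*\lambda_u)+\langle\lambda_u,Tu\rangle\le\varphi(c+T^*\bar\lambda)+M\|Tu\|.$$
By homogeneity and density,
$$|\langle\bar\lambda,Tu\rangle|\le M\|Tu\|\qquad(u\in X_J). \tag{9}$$

Let $\lambda_0$ be a dual solution for $(a,b,c_0)$, and let $\lambda\in Z^*$ satisfy $\|1_JT^*\lambda\|\le\rho$. The function $\varphi$ depends only on the restriction of its argument to $J$. Therefore $\lambda_0+\lambda$ is a dual solution for $(a,b,c_0-1_JT^*\lambda)$. Applying (9) to both solutions and rescaling $\lambda$, we obtain
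$$|\langle T^*\lambda,u\rangle|\le(2M/\rho)\,\|1_JT^*\lambda\|\,\|Tu\|\qquad(\lambda\in Z^*,\ u\in X_J).$$
By reflexivity, the functions $1_JT^*\lambda$ are norm dense in the annihilator of $X_J\cap\ker T$ in $L^q(J)$. This proves (8) with $K=2M/\rho$. □

We can now prove the characterization.

**Theorem 4.2** *Let $\mu$ be a probability measure, $1<p<\infty$, and let $T:L^p(\mu)\to Z$ be a bounded linear operator into a Banach space. The following statements are equivalent:*

(i) *every system $Tx=z$, $x\in[a,b]$ with a Slater point satisfies $(CCCQ)$;*

(ii) *the dual problem in (7) has an optimal solution for a nonmeager set of data in $\mathcal D$;*

(iii) *(8) holds for some $\varepsilon,K>0$;*

(iv) *$T$ has closed range, and there are a regular local subspace $L\supseteq\ker T$ and a constant $K$ such that*
$$\operatorname{dist}(h,L^\perp)\le K\|h\|_1\qquad\text{for all }h\in T^*(Z^*);$$

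(v) *$T$ has closed range, and there is a regular local subspace $L\supseteq\ker T$ such that $0\in sqri(T(C\cap L))$ for every box $C=[a,b]$ with $a<0<b$ almost everywhere.*

**Proof.** "(i) ⇒ (ii)" For each $k$, the condition $\mu(\{a=0\}\cup\{b=0\})<1/k$ defines an open dense subset of $\mathcal D$. Hence $0$ is a Slater point for a residual set of data. By Theorem 2.1 (a), these data belong to $\mathcal G$.

"(ii) ⇒ (iii)" This is Lemma 4.1.

"(iii) ⇒ (iv)" Taking $J=\Omega$ shows that $T$ has closed range. Thus $W=T^*(Z^*)=(\ker T)^\perp$. We may assume $\varepsilon\le1$.

Let $h\in W$, $\mu(E)<\varepsilon$ and $J=\Omega\setminus E$. By (8), the functional $Tu\mapsto\langle h,u\rangle$ on $T(X_J)$ has norm at most $K\|1_Jh\|$. Extend it with the same norm to $\lambda\in Z^*$. Then $h-T^*\lambda\in W_E$, and so
$$\operatorname{dist}(h,W_E)\le K\|T\|\,\|1_Jh\|.$$
Theorem 3.4 applies, and $L=W_0^\perp$ satisfies (iv).

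"(iv) ⇒ (v)" Put $W=T^*(Z^*)$, $d(h)=\operatorname{dist}(h,L^\perp)$ and $w=\min(-a,b,1)$. Note that $L^\perp\subseteq W$. By Lemma 2.2 (a), there are a separator $S$ of $L$ and an integer $k$ such that $w\ge1/k$ on $S$ and $K\mu(\Omega\setminus S)^{1/p}\le1/2$.

Let $h\in W$, and choose $h_0\in L^\perp$ with $\|h-h_0\|=d(h)$. Since $1_{\Omega\setminus S}h_0\in L^\perp$, statement (iv) and Hölder's inequality give
$$d(h)\le K\|h-1_{\Omega\setminus S}h_0\|_1\le Kk\int w|h|\,d\mu+\tfrac12d(h).$$
Consequently, for $x\in L$ and $\lambda\in Z^*$,
$$\langle\lambda,Tx\rangle\le d(T^*\lambda)\|x\|\le2Kk\|x\|\sup_{|y|\le w}\langle\lambda,Ty\rangle .$$
The set $T([-w,w])$ is convex and weakly compact. By separation, $Tx=Ty$ for some $y$ with $|y|\le2Kk\|x\|w$. As $y-x\in\ker T\subseteq L$, also $y\in L$. Therefore $cone(T(C\cap L))=T(L)$. This subspace is closed, because $T$ has closed range and $L$ is a closed subspace containing $\ker T$.

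"(v) ⇒ (i)" By Theorem 2.1 (a), we may translate the Slater point to $0$. Let $c\in X^*$, and suppose that $v=\inf\{\langle c,x\rangle:x\in C,\ Tx=0\}$ is finite. Replacing $C$ by $C\cap L$ does not change the feasible set, and the new system satisfies $(JWCQ)$. By Theorem 2.1 there is $\lambda\in Z^*$ with
$$v=\inf_{x\in C\cap L}\langle c+T^*\lambda,x\rangle .$$
Lemma 2.2 (b) provides $h\in L^\perp$ with $v=\inf_{x\in C}\langle c+T^*\lambda+h,x\rangle$. Since $L^\perp\subseteq(\ker T)^\perp=T^*(Z^*)$, we have $h=T^*\lambda'$ for some $\lambda'\in Z^*$. Then $\lambda+\lambda'$ solves $(D_L)$ with value $v$. By Theorem 2.1 (a), $(CCCQ)$ holds. □

**Remark 1.** Every operator falls into one of two cases. In the first, a Slater point guarantees strong Lagrange and Fenchel-Lagrange duality for all boxes and all continuous convex objectives, by Theorem 2.1 (c). In the second, there is a residual set of data in $\mathcal D$ for which $0$ is a Slater point and the duality gap is zero, but the dual has no solution.

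**Remark 2.** The subspace $L$ cannot be omitted from (v). The identity of an infinite dimensional space $L^p(\mu)$ satisfies (v) with $L=\{0\}$. However, $cone([-1,1])=L^\infty(\mu)$ is not closed, so $(JWCQ)$ fails for the box $[-1,1]$.

## 5 Consequences and examples

We first consider operators without a local part. For them the closedness condition and the interior-point condition, each required for all systems with a Slater point, coincide.

**Corollary 5.1** *Suppose that, for some $\varepsilon>0$, no nonzero element of $T^*(Z^*)$ vanishes outside a set of measure less than $\varepsilon$. The following statements are equivalent:*

(i) *a Slater point always implies $(CCCQ)$;*

(ii) *a Slater point always implies $(JWCQ)$;*

(iii) *$T$ has closed range, and the norms of $L^q$ and $L^1$ are equivalent on $T^*(Z^*)$.*

**Proof.** If (i) holds, we may decrease $\varepsilon$ in the proof of Theorem 4.2 so that $W_0=\{0\}$. This gives (iii). If (iii) holds, the proof of "(iv) ⇒ (v)" with $L=X$ gives (ii). Finally, (ii) implies (i) by Theorem 2.1 (b). □

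For countable linear systems the characterization is explicit.

**Corollary 5.2** *Let $1<p<\infty$ and let $T:\ell^p\to Z$ be bounded and linear. A Slater point always implies $(CCCQ)$ if and only if $T$ has closed range and $\ker T$ is a subspace of finite codimension in*
$$L=\{x\in\ell^p:x|_{I_k}\in M_k\text{ for all }k\},$$
*for some partition $(I_k)$ of $\mathbb N$ and some subspaces $M_k\subseteq\mathbb R^{I_k}$ with $\sup_k|I_k|<\infty$ and $\sup_k\kappa(M_k)<\infty$.*

**Proof.** Lattice isometries map atoms to atoms, so these spaces $L$ are the regular local subspaces of $\ell^p$. Change the density to obtain a purely atomic probability $\mu$. The inclusion $L^q(\mu)\to L^1(\mu)$ is then compact. Thus the inequality in Theorem 4.2 (iv) makes the unit ball of $T^*(Z^*)/L^\perp$ totally bounded, and this space is finite dimensional.

Conversely, suppose that $T^*(Z^*)/L^\perp$ is finite dimensional. The $L^1$-distance to $L^\perp$ is a norm on it, because $L\cap L^\infty$ is dense in $L$ by Lemma 2.2 (a). The equivalence of norms gives (iv). □

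The second half of this proof works for every $\mu$. With $L=X$ it recovers the known result for finitely many equations.

We turn to trigonometric moment problems on the circle $\mathbb T$. A set $\Lambda\subseteq\mathbb Z$ is a *$\Lambda(q)$-set* if $\|h\|_q\le K\|h\|_1$ for some $K$ and all trigonometric polynomials $h$ with spectrum in $\Lambda$ (cf. [17]). A set $P\subseteq\mathbb Z$, possibly empty, is *periodic* if $P+m=P$ for some $m\neq0$.

**Theorem 5.3** *Let $1<p<\infty$ and $\Lambda=-\Lambda\subseteq\mathbb Z$. Let $T$ be the quotient map of the real space $L^p(\mathbb T)$ by the subspace $\{x:\hat x|_\Lambda=0\}$, so that $Tx=z$ prescribes the Fourier coefficients on $\Lambda$. A Slater point always implies $(CCCQ)$ if and only if $\Lambda$ is the union of a periodic set and a $\Lambda(q)$-set.*

**Proof.** Write $L^q_\Lambda$ for the functions with spectrum in $\Lambda$, and complexify where necessary. We have $W=T^*(Z^*)=L^q_\Lambda$. For a periodic set $P$, the Fourier projection $\Pi$ onto $L_P^q$ is convolution with a finitely supported measure. It is therefore bounded on $L^q$ and on $L^1$.

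Suppose that a Slater point always suffices. Since $\mathbb T$ is atomless, the space $W_0$ in the proof of Theorem 4.2 is the closed span of all $W_E$ with $\mu(E)<\varepsilon/2$. It is translation invariant, so $W_0=L^q_P$ for some symmetric $P\subseteq\Lambda$.

The space $\{\phi\in L^\infty:\phi W_0\subseteq W_0\}$ is weak* closed and translation invariant. It contains the nonconstant real function $1_{S_1}$ from the proof of Theorem 3.4. Convolving this function with characters, we find $m\ne0$ such that the space contains $e^{imt}$ and $e^{-imt}$. Hence $P$ is periodic. For $h\in L^q_{\Lambda\setminus P}$, inequality (6) gives
$$\|h\|\le\|I-\Pi\|\operatorname{dist}(h,W_0)\le K'\|h\|_1 .$$
Thus $\Lambda\setminus P$ is a $\Lambda(q)$-set.

Conversely, let $P\subseteq\Lambda$ have period $m\geq1$, and let $\Lambda\setminus P$ be a $\Lambda(q)$-set. Replacing $P$ by $P\cup(-P)$, we may assume that $P$ is symmetric. A function $h$ belongs to $L^q_P$ exactly when $(h(t+2\pi j/m))_{j=1}^m$ lies in a fixed subspace of $\mathbb R^m$ for almost every $t\in[0,2\pi/m)$. So $L^q_P$ is regular local. For $h\in W$,
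$$\operatorname{dist}(h,L^q_P)\le\|h-\Pi h\|\le K\|h-\Pi h\|_1\le K'\|h\|_1 .$$
This is statement (iv) of Theorem 4.2 with $L=(L^q_P)^\perp$. □

**Remark 3.** Let $1<p<2$. Bourgain constructed a $\Lambda(q)$-set which is not a $\Lambda(s)$-set for any $s>q$ (cf. [7]). Its symmetrization has the same properties and contains no nonempty periodic set (cf. [17]). For the corresponding moment equations a Slater point always suffices in $L^p$, whereas it does not in any $L^r$ with $1<r<p$.

**Example 1.** On $\Omega=\{-1,1\}^{\mathbb N}$ with the uniform product measure, prescribe all $d$-dimensional marginals of a density $x\in L^p$, and let $T$ be the corresponding quotient map. Then $T^*(Z^*)$ is the closed span of the Walsh functions of degree at most $d$. By Bonami's inequality [2], the $L^q$ and $L^1$ norms are equivalent on this space. Theorem 4.2 (iv) holds with $L=X$, so a Slater point suffices for these infinitely many equations.

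**Example 2.** Let $T$ assign to $x\in L^p([0,1]^2)$ its two marginals in $L^p([0,1])$, as in optimal transport with capacity constraints. Let $u$ be the indicator of $[0,\delta]^2$, and let $J$ be the complement of $[0,\delta]\times(\delta,1]$. Every element of $X_J\cap\ker T$ has integral zero over $[0,\delta]^2$. Hence
$$\operatorname{dist}(u,X_J\cap\ker T)\ge\delta^{2/p},\qquad\|Tu\|\le2\delta^{1+1/p}.$$
Letting $\delta\to0$ contradicts (8). Multipliers in $L^q\times L^q$ therefore fail to exist for generic data.

**Example 3.** Let $Q\ne0$ be a compact operator on $L^p([0,1])$. Consider the state equation $T(u,y)=y-Qu=0$ with bounds on both $u$ and $y$. There are sets $F$ of arbitrarily small measure with $1_FQ\ne0$, and $\|1_FQ\|\to0$ as $\mu(F)\to0$. Obtain $J$ by removing $F$ from the domain of $y$. For $x=(u,Qu-1_FQu)$ we have
$$\operatorname{dist}(x,X_J\cap\ker T)\ge\operatorname{dist}(u,\ker(1_FQ))\ge\|Tx\|/\|1_FQ\|.$$
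So (8) fails for every nonzero compact state operator, including those of finite rank.

## 6 Conclusions

For linear equations with pointwise bounds in $L^p$, $1<p<\infty$, we have found all operators for which a Slater point implies $(CCCQ)$. They are the operators with closed range for which a generalized interior-point condition holds once a regular family of finite linear systems has been moved into the geometric constraint. For all other operators dual attainment fails generically.

The characterization concerns the operator and the whole class of boxes, and its necessity part uses two-sided bounds. An operator that fails the criterion may still satisfy $(CCCQ)$ for particular boxes. The cases $p=1$ and $p=\infty$ are not covered.
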